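# A DUAL DECOMPOSITION METHOD WITH ADDITIVE COMMUNICATION COMPLEXITY FOR SEPARABLE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex programs in which $N$ blocks share $m$ linear constraints. The fast dual gradient method of Li et al. finds an $\epsilon$-optimal feasible solution in $\mathcal O(K\ln K)$ iterations, where $K$ is of order $1/\epsilon$, and every block sends a message in every iteration. Under the same assumptions on the problem, and with the same smoothed subproblems, we give a randomized method for blocks that share a broadcast channel. It always returns such a solution. In expectation it uses $\mathcal O(\min\{m,K\}\ln K)$ iterations and only $\mathcal O((N+m)\ln K)$ messages in total, each of $\mathcal O(m)$ numbers. Cutting-plane methods use $\mathcal O(Nm\ln K)$ messages. For $N\ge m$, the worst-case bit complexity of our method is optimal up to logarithmic factors. The method works with exact moments of log-concave densities, whose computation is not counted, and some of its messages are sent sequentially.

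**Key words:** *convex optimization, dual decomposition, smoothing technique, communication complexity, variance reduction.*

**Mathematics Subject Classification:** *90C25, 90C06, 68Q11, 68W15.*

## 1 Introduction

Many large optimization models consist of subsystems that keep their own data and compete for common resources. They lead to the separable convex program

$$
\min_x\ g(x):=\sum_{i=1}^N g_i(x_i)\qquad \text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in X_i,\ i=1,\dots,N, \tag{1.1}
$$

where $X_i\subset\mathbb R^{n_i}$ is nonempty, compact and convex, $g_i$ is convex and continuous on $X_i$, $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$. In one iteration of dual decomposition, all blocks solve a local subproblem at a common price and then send their resource consumption, a vector in $\mathbb R^m$. The number of messages is thus $N$ times the number of iterations.

Li et al. [14] combined the smoothing techniques of [6, 17] with a fast gradient scheme. Their main result, [14, Theorem 4.5], gives objective error $5\epsilon$ and infeasibility $\epsilon/\Lambda$ after $\mathcal O(K\ln K)$ iterations. Here $K=2+\Lambda\sqrt E/\epsilon$, $\Lambda$ bounds an optimal multiplier, and $E$ is a constant recalled in Section 2. Other smoothing methods need $\mathcal O(1/\epsilon)$ iterations [16, 20], which is optimal for first-order methods in high dimension [19]. Recent work lowers the iteration counts for matrix games [12] and for packing and covering programs [7], but still combines all blocks in each iteration.

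There are two standard ways to send fewer than $NK$ messages. Accelerated variance reduction [1], applied to the smoothed dual problem, uses $\mathcal O((N+\sqrt N K)\ln K)$ messages; see [23] for lower bounds in high dimension. The center-of-gravity method [13, 18] uses $\mathcal O(m\ln K)$ iterations and hence $\mathcal O(Nm\ln K)$ messages. Its use in communication complexity goes back to Tsitsiklis and Luo [21]. The closest results we know are those of Dong et al. [8] and Ghadiri et al. [9]. If block $i$ touches only $m_i$ constraints, they need about $\sum_i m_i$ oracle calls and $\sum_i m_i^2$ transmitted numbers, respectively. For dense coupling this is again $Nm$ vectors. Bounds that separate the two parameters are known for special classes, such as linear systems, least squares and linear programs [9, 22].

In this paper we replace the product $Nm$ by the sum $N+m$ for the whole class (1.1). Under the assumptions of [14], and given a broadcast channel, we obtain the conclusion of [14, Theorem 4.5] with

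$$
\mathcal O(\min\{m,K\}\ln K)\ \text{iterations}\qquad\text{and}\qquad \mathcal O((N+m)\ln K)\ \text{messages}
$$

in expectation. The iteration bound is the better of those of [14] and [13, 18]. The contribution is the message bound, which to our knowledge is new. At high accuracy it improves the best of the above bounds for dense coupling by a factor of order $\min\{N,m\}$. For $N\ge m$, the entire solution process sends as many messages as $\mathcal O(\ln K)$ iterations of [14], and this is optimal up to logarithmic factors. Variance reduction remains preferable when $m\gg N+\sqrt NK$. Our method needs much more arithmetic than [14], and an expected $\mathcal O(m\ln K)$ of its communication steps are sequential.

The method uses several known ideas. Reference linearizations and doubling epochs come from variance reduction [2, 11]. Prices are means of exponential weights, as in [10]. Blocks speak according to the size of their updates, as in [4, 5], and the acceleration is of the type in [3]. The new ingredient is to record each sampled affine function $h$ as $h+|h|/16$. The extra term costs little at the optimal price, yet it makes every sampled message raise a volume potential by an additional constant.

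Section 2 fixes the assumptions and the communication model. Section 3 describes the smoothing and the method. Section 4 proves the upper and lower bounds. Section 5 treats network utility maximization, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $Ax=\sum_iA_ix_i$, and $g^*$ for the optimal value of (1.1). The hypotheses are those of [14].

**Assumption 2.1.** Problem (1.1) has a feasible point in the relative interior of $X=\prod_iX_i$. A number $\Lambda>0$ is known such that $\|\lambda^*\|\le\Lambda$ for some optimal multiplier $\lambda^*$.

**Assumption 2.2.** Each $X_i$ has a continuous, $\sigma_i$-strongly convex prox-function $p_i$ with $0\le p_i\le D_i$ on $X_i$.

For a target accuracy $\epsilon>0$, put

$$
D=\sum_{i=1}^ND_i,\qquad E=D\sum_{i=1}^N\frac{\|A_i\|^2}{\sigma_i},\qquad K=2+\frac{\Lambda\sqrt E}{\epsilon}.
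$$

We may assume $D>0$, since otherwise $X$ is a point. The negative dual function is $\phi(\lambda)=\max_{x\in X}\{-g(x)-\langle\lambda,Ax-b\rangle\}$. By strong duality, $\min\phi=\phi(\lambda^*)=-g^*$.

Block $i$ knows $g_i,X_i,A_i,p_i$. The data $b,N,\epsilon,\Lambda,D,E$ are public. Whatever a block *posts* on the broadcast channel is seen by all. We count two resources.

- An *iteration* is one parallel solution of the $N$ subproblems (3.1) below at a common price.
- A *message* is one post of at most $m+3$ real numbers, such as an affine function on $\mathbb R^m$, a scalar and the sender's index.

Quantities determined by earlier posts can be computed by every block and need not be sent. Access to the channel is decided by random timers. Section 4.3 removes both the timers and the real numbers.

We use the following tail bound from [15, Lemma 5.17]. If a real random variable $Z$ has a log-concave density, mean $0$ and variance $1$, then $\mathbb P(|Z|>t)\le e^{1-t}$ for $t\ge0$. Integration gives

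$$
\mathbb E|Z|^j\le e\,j!,\qquad j=1,2,\dots. \tag{2.1}
$$

We also use the fact that affine images of log-concave distributions are log-concave.

## 3 Smoothing and Sampled Dual Method

As in [14], let $u=\epsilon/(3D)$, $v=2\epsilon/(3\Lambda^2)$ and

$$
x_i(\lambda)=\arg\max_{x_i\in X_i}\{-g_i(x_i)-\langle\lambda,A_ix_i-b/N\rangle-up_i(x_i)\}. \tag{3.1}
$$

Let $f_i(\lambda)$ be the maximum value in (3.1) plus $\frac v{2N}\|\lambda\|^2$. Then $f=\sum_if_i$ is the doubly smoothed dual function. Set

$$
L_i=\frac{\|A_i\|^2}{u\sigma_i}+\frac vN,\qquad L=\sum_{i=1}^NL_i,\qquad \kappa=\frac Lv=1+\frac{9\Lambda^2E}{2\epsilon^2}\le5K^2 .
$$

**Lemma 3.1** ([14, 17])**.** (i) *Each $f_i$ is convex, and $\nabla f_i(\lambda)=b/N-A_ix_i(\lambda)+v\lambda/N$ is $L_i$-Lipschitz continuous.*

(ii) *The function $f$ is $v$-strongly convex, and its minimizer $\tilde\lambda$ satisfies $\|\tilde\lambda\|\le\sqrt2\Lambda$.*

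Part (i) follows from [17, Theorem 1], and the bound in (ii) is [14, (4.16)]. We write $f^*=f(\tilde\lambda)$ and $Q=\{\lambda:\|\lambda\|\le2\Lambda\}$. An iteration at a price $y$ gives block $i$ its *tangent*

$$
\ell_i(\lambda)=f_i(y)+\langle\nabla f_i(y),\lambda-y\rangle\le f_i(\lambda).
$$

The public state consists of a continuous convex function $W$ on $Q$, a weight $\theta\ge0$ and a center $c\in Q$. Its potential is

$$
\Psi(W,\theta,c)=\max_{q\in\mathbb R^m}\Big\{-\ln\Big(\frac1{\operatorname{vol}Q}\int_Qe^{-W(\lambda)-\theta\langle q,\lambda-c\rangle}\,d\lambda\Big)-\frac\theta2\|q\|^2\Big\}. \tag{3.2}
$$

**Lemma 3.2.** *There is a unique maximizer $q$ in (3.2) for which the log-concave probability measure $\mu$ on $Q$ with density proportional to $e^{-W(\lambda)-\theta\langle q,\lambda-c\rangle}$ has mean $z=c+q$. Moreover, $\Psi(W,\theta,c)\ge\Psi(W,0,c')$ for every $c'$.*

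*Proof.* If $\theta>0$, the expression in (3.2) is strongly concave in $q$, and its gradient is $\theta(z-c-q)$. If $\theta=0$, neither that expression nor $\mu$ depends on $q$, and we take $q=z-c$. The last claim follows by trying $q=0$. □

We call $\mu$ and $z$ the measure and the mean of the state. The next lemma quantifies the effect of one message. Fix $\eta=10^{-4}$ and $\gamma=\eta/2000$.

**Lemma 3.3.** *Let $h\not\equiv0$ be affine, $r=(\int h^2d\mu)^{1/2}$ and $0<s\le\eta$. Then*

$$
-\ln\int\exp\Big(-\frac sr\Big(h+\frac{|h|}{16}\Big)\Big)d\mu\ \ge\ \frac sr\,h(z)+\frac s{2000}.
$$

*Proof.* Let $Y=h(\lambda)/r$ with $\lambda\sim\mu$. Then $Y=\alpha+\beta Z$, where $\alpha^2+\beta^2=1$ and $Z$ satisfies (2.1). Minkowski's inequality gives $\mathbb E|Y|^j\le2^{j/2}e\,j!$. In particular $\mathbb E|Y|^3<47$. Since $1=(\mathbb EY^2)^2\le\mathbb E|Y|\,\mathbb E|Y|^3$, we have $\mathbb E|Y|\ge1/47$.

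Put $V=s(Y+|Y|/16)$. From $-\ln t\ge1-t$ and the exponential series,

$$
-\ln\mathbb Ee^{-V}\ge\mathbb EV-\sum_{j\ge2}\frac{\mathbb E|V|^j}{j!}\ge s\,\mathbb EY+\frac s{752}-e\sum_{j\ge2}\Big(\frac{17\sqrt2}{16}s\Big)^j .
$$

The subtracted term is at most $7s^2$. Finally, $\mathbb EY=h(z)/r$ and $1/752-7\eta>1/2000$. □

Besides its current private tangent $\ell_i$, each block has a posted affine minorant $a_i\le f_i$, called its *anchor*. A value $U\ge f^*$ is also public. Define

$$
h_0=\sum_{i=1}^Na_i-U,\qquad h_i=\ell_i-a_i\quad(1\le i\le N),\qquad \ell=\sum_{i=1}^N\ell_i, \tag{3.3}
$$

so that $\sum_{i=0}^Nh_i=\ell-U$. The function $h_0$ is public, and block 1 acts on its behalf. The following procedure updates $W$ over a time interval of length $t$. One pass through its loop is called a *step*.

**Algorithm 1.** Procedure $\mathrm{Report}(t,\Theta,c)$

*Initialization:* Set $\tau=t$ and $\theta=\Theta$.

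*Loop:* While $\tau>0$, do the following.

1. Compute the measure $\mu$ and the mean $z$ of $(W,\theta,c)$. If $m\le\sqrt\kappa$, perform an iteration at $z$ and update the tangents.
2. For $i=0,\dots,N$, compute $r_i=(\int h_i^2d\mu)^{1/2}$ locally and start an independent exponential timer of rate $r_i/\eta$. A timer of rate $0$ never expires. Let $\omega$ be the minimum of $\tau$ and the expiry times.
3. If $\omega<\tau$, the owner $I$ of the first timer posts $(h_I,\omega)$. We call this message a *report*. In that case set
$$W\leftarrow W+\frac\eta{r_I}\Big(h_I+\frac{|h_I|}{16}\Big).$$
4. Set $W\leftarrow W+\frac{\Theta\omega}t\langle z-c,\,\cdot-c\rangle$, $\ \theta\leftarrow\theta-\frac{\Theta\omega}t$ and $\tau\leftarrow\tau-\omega$.

*Output:* The average $\frac1t\sum\omega z$ over the steps.

Every call ends with $\theta=0$. The main algorithm uses the parameters

$$
\bar k=30+\lceil4\log_2\kappa\rceil,\qquad T_k=\frac{2^km}{L\Lambda^2},\qquad J=\lceil12\sqrt\kappa\rceil .
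$$

**Algorithm 2.** Sampled dual method

*Initialization:* Set $W=0$ and $w^0=0$. Perform an iteration at $w^0$. Each block posts its tangent as its anchor $a_i$. Set $U=f(w^0)$.

*Epochs:* For $k=1,\dots,\bar k$, do the following.

1. If $m\le\sqrt\kappa$, set $w^k=\mathrm{Report}(T_k,0,0)$.
2. If $m>\sqrt\kappa$, set $\Theta=8LT_k/J^2$, $S_0=0$ and $c_0=\hat w_0=w^{k-1}$. For $j=1,\dots,J$, put
$$t_j=\frac{2jT_k}{J(J+1)},\qquad S_j=S_{j-1}+t_j,\qquad y_j=\frac{S_{j-1}\hat w_{j-1}+t_jc_{j-1}}{S_j},$$
perform an iteration at $y_j$ to update the tangents, and set
$$\bar z_j=\mathrm{Report}(t_j,\Theta,c_{j-1}),\qquad c_j=\frac{c_{j-1}+\bar z_j}2,\qquad \hat w_j=\frac{S_{j-1}\hat w_{j-1}+t_j\bar z_j}{S_j}.$$
Then set $w^k=\hat w_J$.
3. Each block forms its new anchor $a_i=\frac1{T_k}\sum\omega\ell_i$, the sum being over the steps of this epoch. After an iteration at $w^k$, it posts $a_i$ and $f_i(w^k)$. Set $U=f(w^k)$.

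*Test:* Each block posts $\nabla f_i(w^{\bar k})$. If $\|\nabla f(w^{\bar k})\|\le\epsilon/(40\Lambda)$, block $i$ outputs $\hat x_i=x_i(w^{\bar k})$. Otherwise, restart with fresh randomness.

The function $W$ is carried over from one epoch to the next. All prices lie in $Q$, because they are convex combinations of $0$ and of means of measures on $Q$.

## 4 Convergence Analysis

Consider one *run* of Algorithm 2, from the initialization to the test, and let $M$ be its number of reports. The run has deterministic duration

$$
T_{\rm tot}=\sum_{k=1}^{\bar k}T_k\le\frac{2^{\bar k+1}m}{L\Lambda^2}.
$$

The functions $h_i$ are bounded on $Q$ by a deterministic constant. Hence the timer rates are bounded and $\mathbb EM<\infty$.

Given the past, the probability that $i$ reports in a step equals $r_i/\eta$ times the conditional mean of $\omega$. Indeed, if the total rate is $R>0$, both quantities equal $(r_i/\eta)(1-e^{-R\tau})/R$. Let $\xi_0,\dots,\xi_N$ be uniformly bounded quantities that are determined in each step before the timers start, with $\xi_i=0$ when $r_i=0$. Summing over the steps gives

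$$
\mathbb E\sum_{\rm reports}\frac\eta{r_I}\,\xi_I=\mathbb E\sum_{\rm steps}\omega\sum_{i=0}^N\xi_i . \tag{4.1}
$$

Both sides converge absolutely, as one sees by first replacing $\xi_i$ with $|\xi_i|$ and using $\sum\omega=T_{\rm tot}$. Note that $r_i=0$ only if $h_i\equiv0$.

The gradients of $\ell_i$ and $a_i$ are averages of gradients of $f_i$ at points of $Q$. Since $Q$ has diameter $4\Lambda$ and $\nabla f(\tilde\lambda)=0$, we have $\|\nabla h_i\|\le4L_i\Lambda$ for $i\ge1$ and $\|\nabla h_0\|\le4L\Lambda$. Thus

$$
\sum_{i=0}^N\|\nabla h_i\|\le8L\Lambda. \tag{4.2}
$$

### 4.1 Iteration and message complexity

The following notion is slightly stronger than the conclusion of [14, Theorem 4.5].

**Definition 4.1.** A point $\hat x\in X$ is an *$\epsilon$-optimal feasible solution* of (1.1) if $|g(\hat x)-g^*|\le\epsilon$ and $\|A\hat x-b\|\le\epsilon/\Lambda$.

Our first estimate bounds the number of reports together with the accumulated error of the prices.

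**Proposition 4.2.** *For each step, let*

$$
G=\ell(z)-\ell(\tilde\lambda)+\frac\Theta t\Big(\langle z-c,c-\tilde\lambda\rangle+\frac12\|z-c\|^2\Big)-\frac1{16}\sum_{i=0}^N|h_i(\tilde\lambda)|,
$$

*where $(t,\Theta,c)$ are the arguments of the current call. Then*

$$
\gamma\,\mathbb EM+\mathbb E\sum_{\rm steps}\omega G\le m(\bar k+1)\ln2+m .
$$

*Proof.* Let $\Psi$ and $\Psi^+$ be the potentials before and after a step. Let $V$ be the function added to $W$ in line 3 of Algorithm 1, with $V=0$ if nobody reports. We bound $\Psi^+$ from below by inserting the old maximizer $q=z-c$ into (3.2). Line 4 leaves $W+\theta\langle q,\cdot-c\rangle$ unchanged, so

$$
\Psi^+\ge\Psi+\frac{\Theta\omega}{2t}\|z-c\|^2-\ln\int e^{-V}d\mu .
$$

The potential starts at $0$. By Lemma 3.2 it does not decrease when a new call begins. Lemma 3.3 with $s=\eta$, followed by (4.1), therefore gives

$$
\mathbb E\Psi_{\rm end}\ge\gamma\,\mathbb EM+\mathbb E\sum_{\rm steps}\omega\Big(\ell(z)-U+\frac\Theta{2t}\|z-c\|^2\Big). \tag{4.3}
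$$

For an upper bound, let $B$ be the ball with center $\tilde\lambda$ and radius $\rho=2^{-\bar k}\Lambda$. By Lemma 3.1, $B\subset Q$. Write $[F]_B$ for the average of a function $F$ over $B$. At the end of the run $\theta=0$. Restricting the integral in (3.2) to $B$ and applying Jensen's inequality, we get

$$
\Psi_{\rm end}\le m\ln(2\Lambda/\rho)+[W_{\rm end}]_B=m(\bar k+1)\ln2+[W_{\rm end}]_B. \tag{4.4}
$$

An affine function averages over $B$ to its value at $\tilde\lambda$. Hence (4.1) yields

$$
\mathbb E[W_{\rm end}]_B=\mathbb E\sum_{\rm steps}\omega\Big(\ell(\tilde\lambda)-U+\frac\Theta t\langle z-c,\tilde\lambda-c\rangle+\frac1{16}\sum_{i=0}^N\big[|h_i|\big]_B\Big). \tag{4.5}
$$

By (4.2), $\sum_i[|h_i|]_B\le\sum_i|h_i(\tilde\lambda)|+8L\Lambda\rho$. Moreover $\frac1{16}\cdot8L\Lambda\rho\,T_{\rm tot}\le m$. Combining (4.3)–(4.5) proves the claim. □

The term $\sum_i|h_i(\tilde\lambda)|$ is controlled by the errors of two consecutive epochs, with no factor depending on $N$. This gives the dual estimate.

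**Theorem 4.3.** *One run of Algorithm 2 satisfies*

$$
\gamma\,\mathbb EM+\tfrac12T_{\bar k}\,\mathbb E\big(f(w^{\bar k})-f^*\big)\le m\bar k .
$$

*Proof.* Let $a^k$ be the sum of the anchors after epoch $k$, with $k=0$ denoting the initialization. Put

$$
e_k=f(w^k)-f^*\ge0,\qquad d_k=f^*-a^k(\tilde\lambda)\ge0,\qquad \Delta_k=T_k(e_k+d_k).
$$

By smoothness, $e_0,d_0\le\frac L2\|\tilde\lambda\|^2\le L\Lambda^2$. Hence $\Delta_0\le2m$.

Fix an epoch $k$, and let unlabelled sums run over its steps. The definition of the new anchors gives

$$
\sum\omega\big(f^*-\ell(\tilde\lambda)\big)=T_kd_k. \tag{4.6}
$$

For $i\ge1$, both $\ell_i$ and $a_i$ are minorants of $f_i$, so $|h_i|\le(f_i-\ell_i)+(f_i-a_i)$. Also $|h_0(\tilde\lambda)|=d_{k-1}+e_{k-1}$. Using (4.6) and $T_k=2T_{k-1}$, we obtain

$$
\sum\omega\sum_{i=0}^N|h_i(\tilde\lambda)|\le T_k(d_k+2d_{k-1}+e_{k-1})\le\Delta_k+4\Delta_{k-1}. \tag{4.7}
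$$

We next show that

$$
\sum\omega\Big(\ell(z)+\frac\Theta t\Big(\langle z-c,c-\tilde\lambda\rangle+\frac12\|z-c\|^2\Big)\Big)\ge T_kf(w^k)-\frac14\Delta_{k-1}. \tag{4.8}
$$

If $m\le\sqrt\kappa$, then $\Theta=0$ and $\ell(z)=f(z)$, so (4.8) follows from the convexity of $f$.

Suppose $m>\sqrt\kappa$. During the $j$th call, $\ell$ is the tangent $\ell^j$ of $f$ at $y_j$. By convexity in $z$, this call contributes at least

$$
\begin{aligned}
&t_j\ell^j(\bar z_j)+\Theta\Big(\langle\bar z_j-c_{j-1},c_{j-1}-\tilde\lambda\rangle+\frac12\|\bar z_j-c_{j-1}\|^2\Big)\\
&\qquad=t_j\ell^j(\bar z_j)+\frac\Theta4\|\bar z_j-c_{j-1}\|^2+\Theta\big(\|c_j-\tilde\lambda\|^2-\|c_{j-1}-\tilde\lambda\|^2\big)
\end{aligned} \tag{4.9}
$$

to the left side of (4.8). We have $\hat w_j-y_j=(t_j/S_j)(\bar z_j-c_{j-1})$ and $t_j^2/S_j\le4T_k/J^2$. Smoothness and $\ell^j\le f$ then give

$$
S_jf(\hat w_j)\le S_j\ell^j(\hat w_j)+\frac{Lt_j^2}{2S_j}\|\bar z_j-c_{j-1}\|^2\le S_{j-1}f(\hat w_{j-1})+t_j\ell^j(\bar z_j)+\frac\Theta4\|\bar z_j-c_{j-1}\|^2 .
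$$

Since $S_J=T_k$, the sum of (4.9) over $j$ is at least $T_kf(w^k)-\Theta\|w^{k-1}-\tilde\lambda\|^2$. By strong convexity and $J^2\ge144\kappa$,

$$
\Theta\|w^{k-1}-\tilde\lambda\|^2\le\frac{16\kappa}{J^2}T_ke_{k-1}\le\frac14\Delta_{k-1}.
$$

This proves (4.8).

It follows from (4.6)–(4.8) that epoch $k$ satisfies $\sum\omega G\ge\frac{15}{16}\Delta_k-\frac12\Delta_{k-1}$. As all $\Delta_k$ are nonnegative, the total over the epochs is at least $\frac12\Delta_{\bar k}-\frac12\Delta_0$. Proposition 4.2 now gives

$$
\gamma\,\mathbb EM+\tfrac12\mathbb E\Delta_{\bar k}\le m(\bar k+1)\ln2+2m\le m\bar k,
$$

where we used $\bar k\ge30$. □

Recovering a primal solution requires a small dual gradient.

**Theorem 4.4.** *In each run, $\mathbb P\big(\|\nabla f(w^{\bar k})\|>\epsilon/(50\Lambda)\big)<1/4$.*

*Proof.* We have $\|\nabla f(w)\|^2\le2L(f(w)-f^*)$ and $L\Lambda=2\kappa\epsilon/(3\Lambda)$. Also $\bar k2^{-\bar k}\le2^{-\bar k/2}\le2^{-15}\kappa^{-2}$. By Theorem 4.3,

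$$
\mathbb E\|\nabla f(w^{\bar k})\|^2\le4L^2\Lambda^2\,\bar k2^{-\bar k}\le2^{-14}\epsilon^2/\Lambda^2 .
$$

Markov's inequality bounds the probability by $2500\cdot2^{-14}<1/4$. □

We can now prove the main result.

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold and let $\epsilon>0$. In the broadcast model of Section 2, Algorithm 2 terminates almost surely, and its output satisfies*

$$
\Big|\sum_{i=1}^Ng_i(\hat x_i)-g^*\Big|\le\epsilon\qquad\text{and}\qquad\Big\|\sum_{i=1}^NA_i\hat x_i-b\Big\|\le\frac\epsilon\Lambda .
$$

*In expectation it uses $\mathcal O(\min\{m,K\}\ln K)$ iterations, $\mathcal O((N+m)\ln K)$ messages and $\mathcal O(m\ln K)$ steps. All implied constants are absolute.*

*Proof.* Let $w\in Q$ satisfy $\|\nabla f(w)\|\le\epsilon/(35\Lambda)$, as any accepted price does, and let $\hat x_i=x_i(w)$. By Lemma 3.1, $A\hat x-b=vw-\nabla f(w)$. Strong convexity gives $v\|w-\tilde\lambda\|\le\|\nabla f(w)\|$. Therefore

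$$
\|A\hat x-b\|\le v\|\tilde\lambda\|+2\|\nabla f(w)\|\le\Big(\frac{2\sqrt2}3+\frac2{35}\Big)\frac\epsilon\Lambda\le\frac\epsilon\Lambda .
$$

Since $\phi(\lambda^*)=-g^*$, it follows that $g(\hat x)\ge g^*-\langle\lambda^*,A\hat x-b\rangle\ge g^*-\epsilon$. Comparing $\hat x$ with an optimal solution in (3.1), we also obtain

$$
g(\hat x)-g^*\le uD-\langle w,A\hat x-b\rangle\le\frac\epsilon3+\langle w,\nabla f(w)\rangle\le\frac\epsilon3+\frac{2\epsilon}{35}\le\epsilon .
$$

It remains to count. A run sends $M+N(\bar k+2)$ messages, and $\mathbb EM\le m\bar k/\gamma$ by Theorem 4.3. Each call of Algorithm 1 has exactly one step without a report.

- If $m\le\sqrt\kappa$, a run has $M+\bar k$ steps and $M+2\bar k+1$ iterations.
- If $m>\sqrt\kappa$, it has $M+J\bar k\le M+12m\bar k$ steps and $(J+1)\bar k+1$ iterations.

The runs are independent and identically distributed. By Theorem 4.4, each passes the test with probability at least $1/2$. Hence the expected total cost is at most twice the expected cost of one run. Finally, $\sqrt\kappa=\mathcal O(K)$ and $\bar k=\mathcal O(\ln K)$. □

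### 4.2 Strongly convex objective functions

Suppose that each $g_i$ is $\sigma_i$-strongly convex on $X_i$. As in [14, Section 4.2], we then take $u=0$. We keep $v$ and set $L_i=\|A_i\|^2/\sigma_i+v/N$, so that

$$
\kappa=1+\frac{3\Lambda^2}{2\epsilon}\sum_{i=1}^N\frac{\|A_i\|^2}{\sigma_i}. \tag{4.10}
$$

**Corollary 4.6.** *Under Assumption 2.1 and this strong convexity, Algorithm 2 returns an $\epsilon$-optimal feasible solution. In expectation it uses $\mathcal O(\min\{m,\sqrt\kappa\}\ln(2\kappa))$ iterations and $\mathcal O((N+m)\ln(2\kappa))$ messages.*

*Proof.* Lemma 3.1(i) holds with the new constants. Since $f=\phi+\frac v2\|\cdot\|^2$, the inequalities $f(\tilde\lambda)\le f(\lambda^*)$ and $\phi(\tilde\lambda)\ge\phi(\lambda^*)$ give $\|\tilde\lambda\|\le\Lambda$. The proofs of Section 4.1 now apply, with $uD$ replaced by $0$. □

### 4.3 Bit complexity and a lower bound

A real number, or the silence of a block, might carry hidden information. To show that the gain does not depend on this, we pass to the usual blackboard model. Blocks write bits, and the board together with shared random coins determines who writes next and when the protocol ends. Local computation is free. Put

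$$
H=1+\frac\Lambda\epsilon\max_i\|A_ix_i(0)-b/N\|.
$$

**Theorem 4.7.** *Under Assumptions 2.1 and 2.2, there is a blackboard protocol that always returns an $\epsilon$-optimal feasible solution. In expectation it uses $\mathcal O(\min\{m,K\}\ln K)$ iterations and $\mathcal O\big((N+m)\,m\ln K\,\ln(NmKH)\big)$ bits.*

*Proof.* Each block subtracts the constant $f_i(0)$ from $f_i$, which does not change (3.3). Let $\zeta=2^{-\bar k-1}L\Lambda^2/N$, so that $N\zeta T_{\rm tot}\le m$. We modify the algorithm in three ways.

1. Tangents, anchors and the values $f_i(w^k)$ are rounded to fixed-point form, with error at most $\zeta$ on $Q$. Anchors are formed from the exact tangents before rounding. Let $\hat h_i$ be the resulting versions of (3.3), and let $r_i=(\int\hat h_i^2d\mu)^{1/2}$.
2. In each step and for each $i$, the least number $\hat r_i\in\{\zeta,2\zeta,4\zeta,\dots\}$ with $\hat r_i\ge r_i$ is posted. It replaces $r_i$ in lines 2 and 3 of Algorithm 1. The timers are drawn from the shared coins, so $\omega$ need not be sent.
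3. The gradients in the test are rounded so that their sum has error at most $\epsilon/(300\Lambda)$.

Identity (4.1) holds with $\hat r_i$. By Lemma 3.3 with $s=\eta r_I/\hat r_I$, a report now contributes $\gamma r_I/\hat r_I$ in place of $\gamma$ to (4.3); this is trivial if $r_I=0$. Since $r_i\ge(\hat r_i-\zeta)/2$, the expected total contribution is

$$
\frac\gamma\eta\,\mathbb E\sum_{\rm steps}\omega\sum_{i=0}^Nr_i\ge\frac\gamma2\,\mathbb EM-m .
$$

Furthermore, $\sum_{i=0}^N|\hat h_i-h_i|\le4N\zeta$ on $Q$. Replacing $\hat h_i$ by $h_i$ in (4.3) and (4.5) thus costs at most $(2+\frac1{16})\,4N\zeta T_{\rm tot}\le9m$. Relations (4.6)–(4.8) involve only the exact functions and remain valid. Hence Theorem 4.3 holds with $\gamma/2$ in place of $\gamma$ and with right side $m\bar k+10m\le2m\bar k$.

The probability bound in Theorem 4.4 becomes $1/2$. Because $\frac1{50}+\frac1{300}\le\frac1{40}$, a run is accepted with probability at least $1/2$. Because $\frac1{40}+\frac1{300}\le\frac1{35}$, the proof of Theorem 4.5 applies to every accepted price.

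In expectation the protocol sends $\mathcal O((N+m)\bar k)$ messages of $\mathcal O(m)$ numbers, and $N+1$ rates in each of $\mathcal O(m\bar k)$ steps. All posted functions and values are $\mathcal O(L\Lambda^2+\epsilon H)=\mathcal O(N2^{\bar k}H\zeta)$ in absolute value on $Q$. Therefore $\mathcal O(\ln(NmKH))$ bits per number suffice. □

**Proposition 4.8.** *For $N\ge2$ and $m\ge1$ there is a family of problems satisfying Assumptions 2.1 and 2.2, with $K$ and $H$ polynomial in $Nm$, that has the following property. Every blackboard protocol that always returns a point of $X$ with $\|A\hat x-b\|_\infty\le\epsilon/\Lambda$ writes at least $(N-1)m$ bits in expectation on some member of the family.*

*Proof.* We use the standard rectangle argument. Take $A_i=I$, $g_i=0$, $b=0$, $\Lambda=1$ and $\epsilon=1/3$. For $i<N$, let $X_i=\{\xi_i\}$ with $\xi_i\in\{0,1\}^m$, and let $p_i=\frac12\|\cdot-\xi_i\|^2$. Let $X_N=[-N,N]^m$ and $p_N=\frac12\|\cdot\|^2$. The assumptions hold with $\lambda^*=0$, $E=mN^3/2$ and $H\le1+3\sqrt m$.

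Fix all random coins. Block $N$ has no private data, so the transcript determines $\hat x_N$. By rounding, it determines $\sum_{i<N}\xi_i$. The inputs that produce a given transcript form a product set. The sum is constant on such a set only if every factor is a singleton. Hence the $2^{(N-1)m}$ inputs have distinct transcripts. These are prefix-free, so their average length is at least $(N-1)m$. Averaging over the coins completes the proof. □

Thus Theorem 4.7 is optimal within a factor $\mathcal O(\ln^2(Nm))$ on this family when $N\ge m$.

**Remark 4.9.** (1) As in [14], the output is the response (3.1) of each block to one common price. The matrices $A_i$ need not be public.

(2) Every block is assumed to compute the mean and covariance of $\mu$ from the public posts. If a coordinator computes and broadcasts them instead, that traffic is additional. We do not analyze approximate moments, and we have not optimized the constants, which are large.

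(3) All blocks solve their subproblems in every iteration, including those that then stay silent. The total number of subproblems solved can therefore exceed that of [1].

## 5 Application to Network Utility Maximization

Consider the network model of [14, Section 5] with $m$ links, and suppose that the sources are divided among $N$ operators. Operator $i$ controls a set $\mathcal S_i$ of sources. It has private weights $\pi_s>0$ and a private routing matrix $A_i$. With link capacities $C$, the problem is

$$
\min\ -\sum_{i=1}^N\sum_{s\in\mathcal S_i}\pi_s\ln(x_{is}+0.1)\qquad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=C,\quad 0\le x_{is}\le1 .
$$

The objective of operator $i$ is strongly convex with $\sigma_i=\min_{s\in\mathcal S_i}\pi_s/1.21$. Suppose that Assumption 2.1 holds, and let $\kappa$ be given by (4.10). The method of [14] collects $\mathcal O(N\sqrt\kappa\ln(2\kappa))$ vectors of link loads. By Corollary 4.6, an expected $\mathcal O((N+m)\ln(2\kappa))$ broadcast messages suffice, with no increase in the order of the iteration bound. If $N\ge m$, an operator sends $\mathcal O(\ln(2\kappa))$ messages on average. The number of its sources and the lengths of their routes enter only through this logarithm.

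## 6 Conclusions

Under the assumptions of [14] and with a broadcast channel, problem (1.1) can be solved with an expected $\mathcal O((N+m)\ln K)$ messages and $\mathcal O(\min\{m,K\}\ln K)$ iterations. The corresponding bit complexity is optimal up to logarithmic factors when there are at least as many blocks as constraints. We have not proved a matching lower bound for $N\ll m$. It also remains open whether the same message bound can be attained with inexpensive linear algebra, or with only $\mathcal O(K\ln K)$ sequential communication steps when $m\gg K$.
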